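# What Does Fast Adaptation Buy? Minimax Fault Estimation for Linear Plants and a Class of Lipschitz Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast adaptive unknown input observer (FAUIO) estimates states, sensor faults and actuator faults. It updates the actuator fault estimate from the output error plus its derivative. Its $\mathcal H_\infty$ design criterion measures the disturbance, the derivative of the disturbance and the rate of the actuator fault. We ask whether any other estimator could do better under this criterion. For linear plants, and for Lipschitz plants whose nonlinearity has a strongly detectable argument, the answer is no. The infimal attenuation level of the FAUIO equals that of all causal estimators, and it is the value of a single LMI problem. For other Lipschitz plants, the LMI is a sufficient design condition. On the two classes above, removing the derivative from the adaptive law raises the infimal level by at most a factor of four, whatever the dimensions. On one scalar plant, every coefficient of the derivative other than one is strictly suboptimal. For the robot benchmark of Mohite, Sheikh and Wagh, the optimal level is $\sqrt{113}/78\approx0.136$, so the published level $0.0324$ cannot be achieved.

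## 1. Introduction

A controller can compensate for a fault only if it knows how large the fault is. Observers that reconstruct faults along with the state are therefore a basic tool of fault-tolerant control. The usual practice is to choose an observer structure and then derive a sufficient LMI for its gains. This does not reveal how much is lost by the choice of structure.

Three structures are relevant here. Descriptor observers treat the sensor fault as a state, and they have been combined with derivative gains to handle measurement noise [9]. Unknown input observers feed the measurement directly into the estimate. Adaptive observers integrate the output error $\tilde y$, or $\tilde y+\dot{\tilde y}$ in the fast law of Zhang, Jiang and Cocquempot [2].

Building on [3], Mohite, Sheikh and Wagh [1] combine all three in an FAUIO. They bound its error by the energy of $(\omega,\dot\omega,\dot f_a)$, where $\omega$ is the disturbance and $f_a$ the actuator fault. Their design uses a block-diagonal Lyapunov matrix and fixes the feedthrough by a pseudo-inverse. Ghanipoor et al. [4] optimise the feedthrough and avoid the matching condition, for a different prescribed filter and related criteria. To our knowledge, it has not been asked whether the FAUIO is optimal among all estimators, or how much its derivative term can contribute.

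Our approach is as follows.

1. Up to an initial term, $\|\omega\|^2+\|\dot\omega\|^2$ equals $\|\omega+\dot\omega\|^2$. The criterion therefore treats $\omega$ as coloured noise with a pole at $-1$.
2. Coloured noise is classically handled by adjoining it to the state and differentiating the measurement [5, 6]. We combine this idea with linear $\mathcal H_\infty$ theory [7, 8].
3. The fast law has a zero at $-1$, which cancels that pole. The estimate of $\omega$ becomes a static function of $\tilde y$, and the filter fits into the FAUIO without additional states.

The contributions are the following. The initial value $\omega(0)$ is counted among the initial data throughout.

I) **Design.** For Lipschitz plants, one LMI gives the FAUIO parameters, including the feedthrough (Theorem 1).

II) **Optimality.** Suppose that the plant is linear or that the argument of its nonlinearity is strongly detectable (Condition D). Then no causal estimator improves on the value of this LMI, even if it is nonlinear, time-varying or infinite-dimensional (Theorem 2). Noise-free sensors are allowed, and no matching condition is imposed.

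III) **The value of the derivative term.** For the same plants, the conventional law loses at most a factor of four (Theorem 3). The loss can be strictly positive, and the unit coefficient of $\dot{\tilde y}$ is the only one that is optimal for all these plants (Proposition 2).

Section 2 contains a filtering lemma. Section 3 develops the design and proves its optimality. Section 4 treats the conventional law, Section 5 solves three examples exactly, and Section 6 concludes.

**Notations:**

- $|\cdot|$ is the Euclidean norm. The symbol $\|\cdot\|$ denotes the $\mathcal L_2[0,\infty)$ norm of a signal or the spectral norm of a matrix.
- $(x,y)$ is a stacked column, $M^\dagger$ is the Moore–Penrose inverse, and $\star$ is a block fixed by symmetry.
- Dimensions may be zero. An empty infimum is $\infty$ and an empty supremum is $0$.

## 2. Preliminaries

Consider the system
$$\dot\xi=\mathcal A\xi+\mathcal Bv,\qquad z=\mathcal Z\xi+\mathcal Z_0v,\tag{1}$$
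with measurement $\mathcal C\xi$, where $\mathcal C$ has full row rank. Let the columns of $\mathcal N$ be an orthonormal basis of $\ker\mathcal C$.

**Definition 1.** A *hidden motion* of $(\mathcal A,\mathcal B,\mathcal C)$ is a nonzero solution $(\xi,v)$ of (1) on $\mathbb R$, with $\mathcal C\xi\equiv0$, of one of two types:

- type I: a real exponential polynomial whose exponents all have positive real part;
- type II: a sinusoid of a single frequency, possibly zero.

The norm $\|\cdot\|_h$ is the $\mathcal L_2(-\infty,0]$ norm for type I and the root mean square for type II.

The next lemma is a form of the $\mathcal H_\infty$ filtering theorem without regularity assumptions. Its proof follows the duality method of [10, 11].

**Lemma 1.** For $\gamma>0$, the following are equivalent.

(a) There exist $P>0$ and $Y$ such that, for all $(\chi,v)\ne0$,
$$2\chi^\top(P\mathcal N^\top-Y\mathcal C)(\mathcal A\mathcal N\chi+\mathcal Bv)+|\mathcal Z\mathcal N\chi+\mathcal Z_0v|^2-\gamma^2|v|^2<0.\tag{2}$$

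(b) $\|\mathcal Z_0\|<\gamma$, and every hidden motion satisfies $\|z\|_h<\gamma\|v\|_h$.

*Proof.* Assume (a). Taking $\chi=0$ gives $\|\mathcal Z_0\|<\gamma$. Along a hidden motion, $\xi=\mathcal N\chi$ and the first term of (2) is $\frac{d}{dt}\chi^\top P\chi$. Integration over $(-\infty,0]$, or over a period, gives (b).

Now assume (b), and suppose that (a) fails. The matrices of the form (2), as $P>0$ and $Y$ vary, make up a convex set disjoint from the negative definite cone. By separation, some nonzero $\Sigma\ge0$ has a nonnegative inner product with all of them.

View $\Sigma$ as the covariance of a centred random vector $(\chi,v)$. Let $X$ be the covariance of $\xi=\mathcal N\chi$, and write $v=\Phi\xi+v_0$ with $v_0$ uncorrelated with $\xi$. Set
$$\mathcal A_\Phi=\mathcal A+\mathcal B\Phi,\qquad R=\mathcal A_\Phi X+X\mathcal A_\Phi^\top,$$
$$Q=(\mathcal Z+\mathcal Z_0\Phi)^\top(\mathcal Z+\mathcal Z_0\Phi)-\gamma^2\Phi^\top\Phi .$$
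Since $Y$ is free, $\mathcal C\mathcal A_\Phi X=0$, and hence $\mathcal CR=0$. Scaling $P$ up gives $\mathcal N^\top R\mathcal N\ge0$, so $R\ge0$. Letting $P\to0$ gives
$$\operatorname{tr}(QX)\ge\mathbb E\big(\gamma^2|v_0|^2-|\mathcal Z_0v_0|^2\big)\ge0 .$$
Moreover $X\ne0$, since otherwise $v_0=0$ and $\Sigma=0$.

If $Xb=0$, then $b^\top Rb=0$, so $0=Rb=X\mathcal A_\Phi^\top b$. Thus $\operatorname{Im}X\subset\ker\mathcal C$ is $\mathcal A_\Phi$-invariant and contains $\operatorname{Im}R$. As $t\to-\infty$, the matrix $e^{\mathcal A_\Phi t}Xe^{\mathcal A_\Phi^\top t}$ decreases to a limit $X_-\ge0$, and
$$X-X_-=\int_{-\infty}^0e^{\mathcal A_\Phi t}Re^{\mathcal A_\Phi^\top t}\,dt .$$
Each nonzero column $r$ of $R^{1/2}$ therefore gives a type I hidden motion $\xi=e^{\mathcal A_\Phi t}r$, $v=\Phi\xi$. By (b), $\operatorname{tr}(Q(X-X_-))<0$ unless $X=X_-$.

The flow preserves $X_-$. On $\operatorname{Im}X_-$ it is orthogonal in coordinates where $X_-=I$, so it splits into fixed lines and plane rotations. Hence $X_-$ is a finite sum of time averages of $\xi\xi^\top$ over type II hidden motions with $v=\Phi\xi$. By (b), $\operatorname{tr}(QX_-)<0$ unless $X_-=0$.

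Since $X\ne0$, we obtain $\operatorname{tr}(QX)<0$, a contradiction. ∎

## 3. An optimal FAUIO design

### 3.1. Stating the problem

As in [1], the plant is
$$\dot x=Ax+Bu+Gg(x)+E_ff_a+E\omega,\qquad y=Cx+D_ff_s+D\omega,\tag{3}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$, $f_a\in\mathbb R^{a_1}$, $f_s\in\mathbb R^{a_2}$ and $\omega\in\mathbb R^q$. The signals $u,f_s$ are locally square integrable. The signals $f_a,\omega$ are locally absolutely continuous, with $\bar\omega=(\omega,\dot\omega,\dot f_a)\in\mathcal L_2$.

The following two assumptions hold throughout.

**Assumption 1.** $D_f$ has full column rank, and $[C\ \ D_f\ \ D]$ has full row rank.

The second requirement only removes redundant outputs.

**Assumption 2.** There are matrices $G_k,H_k$ and measurable functions $w_k(x,\hat x)$, $k=1,\dots,m$, such that
$$G\big(g(x)-g(\hat x)\big)=\sum_kG_kw_k,\qquad |w_k|\le|H_k(x-\hat x)| .$$

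We write $G_0=[G_1\cdots G_m]$, $H=(H_1,\dots,H_m)$ and $w=(w_1,\dots,w_m)$. By the reformulated Lipschitz property [12], the class in [1] satisfies Assumption 2. Its midpoint slopes may first be moved into $A$.

The optimality results need one more condition.

**Condition D.** In (3), set $u=0$ and replace $Gg(x)$ by $G_0w$. For arbitrary smooth $w,f_a,f_s,\omega$, the identity $y\equiv0$ implies $Hx(t)\to0$ as $t\to\infty$.

This is strong detectability [13] of the functional $Hx$; see also [14]. It holds for every linear plant, since one can take $H=0$. It also holds for nonlinearities of outputs that carry no noise or fault, and for the robot of [1].

Let $\zeta=(x,f_s)$, $\mathcal T=[I\ \ 0]$ and $\bar C=[C\ \ D_f]$. For $\kappa\in\mathbb R$, consider the observer
$$\begin{aligned}
\dot\eta&=L_1\hat\phi+K\tilde y,& \hat\zeta&=\eta+Fy,& \tilde y&=y-\bar C\hat\zeta,\\
\dot\theta&=L\tilde y,& \hat f_a&=\theta+\kappa L\tilde y,& \hat\phi&=A\hat x+Bu+Gg(\hat x)+E_f\hat f_a,
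\end{aligned}\tag{4}$$
where $\hat x=\mathcal T\hat\zeta$ and $L_1\mathcal T+F\bar C=I$. Its adaptive law is $\dot{\hat f}_a=L(\tilde y+\kappa\dot{\tilde y})$. For $\kappa=1$, this is the FAUIO of [1] with its design equations substituted and the learning rate absorbed into $L$. For $\kappa=0$, it uses the conventional law.

The errors $\tilde\zeta=\zeta-\hat\zeta=L_1x-\eta-FD\omega$ and $\tilde f_a=f_a-\hat f_a$ satisfy
$$\dot{\tilde\zeta}=L_1(\dot x-\hat\phi)-K\tilde y-FD\dot\omega,\qquad \dot{\tilde f}_a=\dot f_a-L(\tilde y+\kappa\dot{\tilde y}),\qquad \tilde y=\bar C\tilde\zeta+D\omega .\tag{5}$$
Put $e=(\tilde\zeta,\tilde f_a)$. The observer *attains* the level $\gamma$ if, for some $\nu$ and all signals and initial states,
$$\|e\|^2\le\nu\big(|e(0)|^2+|\omega(0)|^2\big)+\gamma^2\|\bar\omega\|^2.\tag{6}$$
This is the criterion of [1] with $\omega(0)$ added to the initial data, so our lower bounds also apply to that criterion. Let $\gamma_\kappa$ be the infimum of the levels attained by (4).

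A *causal estimator* is any causal map $(u,y)\mapsto(\hat\zeta,\hat f_a)$. It may use full knowledge of $g$. It attains $\gamma$ if (6) holds with the initial term $\nu|\xi(0)|^2$, where
$$\xi=(x,f_a,\omega).$$
Let $\gamma_{\rm opt}$ be the infimum of these levels. When (4) starts from zero, $e(0)$ is linear in $\xi(0)$. Hence $\gamma_{\rm opt}\le\gamma_\kappa$ for every $\kappa$. The question is whether $\gamma_1=\gamma_{\rm opt}$.

### 3.2. Realising a coloured-noise filter in the observer

Put $v_1=(\dot f_a,\ \omega+\dot\omega)$. Integrating $2\omega^\top\dot\omega$ gives
$$\|v_1\|^2=\|\bar\omega\|^2-|\omega(0)|^2.\tag{7}$$
Choose $W\in\mathbb R^{(p-a_2)\times p}$ with $\ker W=\operatorname{Im}D_f$, and define
$$\mathcal A=\begin{bmatrix}A&E_f&E\\0&0&0\\0&0&-I\end{bmatrix},\quad
\mathcal B_1=\begin{bmatrix}0&0\\I&0\\0&I\end{bmatrix},\quad
\mathcal G=\begin{bmatrix}G_0\\0\\0\end{bmatrix},\quad
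\mathcal C=W[\,C\ \ 0\ \ D\,],$$
$$\mathcal J\xi=\big(x,\ -D_f^\dagger(Cx+D\omega),\ f_a\big).$$
By Assumption 1, $\mathcal C$ has full row rank. If $\mathcal C\xi=0$, the middle component of $\mathcal J\xi$ is the sensor fault that makes $y=0$.

We first work with the linear model
$$\dot\xi=\mathcal A\xi+\mathcal Bv,\qquad y=Cx+D_ff_s+D\omega,\tag{8}$$
where $\mathcal B$ is arbitrary, and we use $\hat\phi=A\hat x+E_f\hat f_a$ in (4). The resulting *error system* has state $(e,\omega)$ and input $v$. Give it an output $z=Ze+\mathcal Z_0v$.

**Lemma 2.** Suppose that (2) is feasible with $\mathcal Z=Z\mathcal J$. Let $\kappa=1$, or let $\kappa=0$ and $q\le p-a_1-a_2$. Then some observer (4) makes the error system of (8) exponentially stable, with $\mathcal L_2$ gain less than $\gamma$ from $v$ to $z$.

*Proof.* **Step 1: the reduced-order filter.** Set
$$\Lambda=(\Lambda_x,\Lambda_f,\Lambda_\omega)=\mathcal C^\dagger+\mathcal NP^{-1}Y,\qquad \Pi=\mathcal N^\top-P^{-1}Y\mathcal C .$$
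Then $\mathcal C\Lambda=I$, $\Pi\Lambda=0$ and $\mathcal N\Pi+\Lambda\mathcal C=I$. By (2), the system
$$\dot\chi=\Pi(\mathcal A\mathcal N\chi+\mathcal Bv),\qquad z=\mathcal Z\mathcal N\chi+\mathcal Z_0v\tag{9}$$
is exponentially stable with gain less than $\gamma$.

**Step 2: a projection.** We need a matrix $\Delta$ with
$$\Delta^2=\Delta,\qquad\Lambda_\omega\Delta=\Lambda_\omega,\qquad\Lambda_f\Delta=\kappa\Lambda_f.\tag{10}$$
For $\kappa=1$, take $\Delta=I$.

For $\kappa=0$, note that $\ker\mathcal C$ contains all $f_a$-directions. Small changes of $Y$ can therefore perturb $\Lambda_f$ freely while preserving (2), $\Lambda_x$ and $\Lambda_\omega$. Since $q+a_1\le p-a_2$, we may arrange that the row spaces of $\Lambda_f$ and $\Lambda_\omega$ meet only in zero. Let $\Delta$ project row vectors onto the second space, along a complement containing the first.

**Step 3: the observer parameters.** For small $\varepsilon>0$, define
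$$\begin{gathered}
M=(\varepsilon I+WD\Lambda_\omega)^{-1}W,\qquad V=D_f^\dagger(I-D\Lambda_\omega M),\qquad L=\Lambda_fM,\\
K_D=\Lambda_x\Delta M,\qquad K_P=(\Lambda_x+E\Lambda_\omega)M,\\
\Xi=\begin{bmatrix}I+K_DC&0\\VC&I\end{bmatrix},\qquad
[\,L_1\ \ F\ \ K\,]=\Xi^{-1}\begin{bmatrix}I&K_D&K_P\\0&V&V\end{bmatrix}.
\end{gathered}\tag{11}$$
The matrix $\Xi$ is invertible, because $\mathcal C\Lambda=I$ and (10) give
$$\det(I+K_DC)=\det(I+MC\Lambda_x\Delta)=\frac{\det(\varepsilon I+\Delta)}{\det(\varepsilon I+WD\Lambda_\omega)}\ne0 .$$
Since $K_DD_f=0$ and $VD_f=I$, we have $\Xi=\binom I0\mathcal T+\binom{K_D}{V}\bar C$. This proves $L_1\mathcal T+F\bar C=I$.

**Step 4: the error system.** Multiplying the first equation of (5) by $\Xi$ yields
$$\dot{\hat x}=\hat\phi+K_P\tilde y+K_D\dot{\tilde y},\qquad V(\tilde y+\dot{\tilde y})=0 .$$
Introduce the signals
$$\sigma=M\tilde y,\qquad\rho=V\tilde y,\qquad\hat\omega=\Lambda_\omega\sigma,\qquad\lambda=\sigma+\Delta\dot\sigma .$$
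By (10),
$$\dot{\hat x}=\hat\phi+E\hat\omega+\Lambda_x\lambda,\qquad\dot{\hat f}_a=\Lambda_f\lambda,\qquad\dot{\hat\omega}=-\hat\omega+\Lambda_\omega\lambda .$$
The last equation is the cancellation described in the introduction: $\hat\omega$ obeys the filter equation although it is a static function of $\tilde y$.

With $\tilde\xi=\xi-(\hat x,\hat f_a,\hat\omega)$, it follows that
$$\dot{\tilde\xi}=\mathcal A\tilde\xi+\mathcal Bv-\Lambda\lambda,\qquad \mathcal C\tilde\xi=W(\tilde y-D\hat\omega)=\varepsilon\sigma,\qquad e=\mathcal J\tilde\xi+(0,\rho,0).$$
Put $\chi=\Pi\tilde\xi$, so that $\tilde\xi=\mathcal N\chi+\varepsilon\Lambda\sigma$. The variables $(\chi,\sigma,\rho)$ are linear coordinates for $(e,\omega)$, and
$$\dot\chi=\Pi(\mathcal A\tilde\xi+\mathcal Bv),\qquad(\varepsilon I+\Delta)\dot\sigma=-\sigma+\mathcal C(\mathcal A\tilde\xi+\mathcal Bv),\qquad\dot\rho=-\rho .$$
The middle equation is a stable filter with input $\mathcal C(\mathcal A\tilde\xi+\mathcal Bv)$ and transfer matrix
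$$\frac{\Delta}{1+(1+\varepsilon)s}+\frac{I-\Delta}{1+\varepsilon s}.$$
Its gain is at most $\|\Delta\|+\|I-\Delta\|$, independently of $\varepsilon$. Its output enters $\tilde\xi$ and $z$ only through $\varepsilon\sigma$. By the small-gain theorem, the error system is stable for small $\varepsilon$, and its gain tends to that of (9) as $\varepsilon\to0$. ∎

### 3.3. LMI formulation

For the nonlinear plant, $\dot x-\hat\phi=A\tilde x+E_f\tilde f_a+E\omega+G_0w$ with $|w_k|\le|H_k\tilde x|$. Its errors therefore obey the error system of (8), with $\mathcal Bv=\mathcal B_1v_1+\mathcal Gw$. For multipliers $\tau_k>0$, choose
$$v=\big(v_1,\ (\sqrt{\tau_k}\,w_k/\gamma)_k\big),\qquad z=\big(e,\ (\sqrt{\tau_k}\,H_k\tilde x)_k\big).$$
Write $\Theta=P\mathcal N^\top-Y\mathcal C$ and $\mathcal H_k=[H_k\ \ 0\ \ 0]$. Then (2) becomes
$$\begin{bmatrix}
\Theta\mathcal A\mathcal N+(\Theta\mathcal A\mathcal N)^\top+\mathcal N^\top\big(\mathcal J^\top\mathcal J+\sum_k\tau_k\mathcal H_k^\top\mathcal H_k\big)\mathcal N&\Theta\mathcal B_1&\Theta\mathcal G\\
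\star&-\gamma^2I&0\\
\star&\star&-\operatorname{diag}(\tau_kI)
\end{bmatrix}<0,\quad P>0.\tag{12}$$
This is linear in $(P,Y,\tau,\gamma^2)$. Let $\gamma^*$ be the infimum of the feasible $\gamma>0$.

**Theorem 1.** Under Assumptions 1 and 2, suppose that (12) holds. Then the FAUIO with parameters (11), $\Delta=I$ and sufficiently small $\varepsilon>0$ attains $\gamma$. In particular, $\gamma_1\le\gamma^*$.

*Proof.* By Lemma 2, there is $\nu$ such that, for every $T$,
$$\int_0^T\!\Big(|e|^2+\sum_k\tau_k|H_k\tilde x|^2\Big)\le\nu\big(|e(0)|^2+|\omega(0)|^2\big)+\int_0^T\!\Big(\gamma^2|v_1|^2+\sum_k\tau_k|w_k|^2\Big).$$
Use $|w_k|\le|H_k\tilde x|$, let $T\to\infty$, and apply (7). ∎

### 3.4. Bounding all causal estimators

Define
$$\gamma_h=\sup\frac{\|\mathcal J\xi\|_h}{\|v_1\|_h}\in[0,\infty],\tag{13}$$
where the supremum runs over the hidden motions of $(\mathcal A,\mathcal B_1,\mathcal C)$. The quotient is never $0/0$. Indeed, $\mathcal J\xi=0$ and $v_1=0$ leave only $\omega=e^{-t}\omega(0)$, which is not a hidden motion.

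Assume Condition D. Along a hidden motion of $(\mathcal A,[\mathcal B_1\ \mathcal G],\mathcal C)$, a suitable $f_s$ gives $y\equiv0$. So $Hx\to0$ as $t\to+\infty$. All exponents of $Hx$ have nonnegative real part, and hence
$$Hx\equiv0\quad\text{along every hidden motion.}\tag{14}$$

*Lower bound.* Let a causal estimator attain $\gamma$. Let $x^0$ solve (3) with $x^0(0)=0$ and $u,f_a,f_s,\omega$ all zero. On this trajectory, the criterion forces the estimate to be $(x^0,0,0)$.

Take a hidden motion with $w=0$, and shift its segment on $[-T,0]$ to $[0,T]$. By (14) and Assumption 2, $Gg(x^0+x)=Gg(x^0)$. Thus $x^0+x$ solves (3) on $[0,T]$ with the signals $f_a,\omega$ of the motion and $f_s=-D_f^\dagger(Cx+D\omega)$. Its output is that of $x^0$. By causality, $e=\mathcal J\xi$ on $[0,T]$.

Continue with $v_1=0$ after time $T$. The criterion and (7) give, in the unshifted time,
$$\int_{-T}^0|\mathcal J\xi|^2\le(\nu+\gamma^2)|\xi(-T)|^2+\gamma^2\int_{-T}^0|v_1|^2 .$$
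Let $T\to\infty$, after dividing by $T$ for type II. This proves $\gamma_h\le\gamma_{\rm opt}$.

*Feasibility of the LMI.* Let $\gamma>\gamma_h$. Choose $\mathcal C_H$ of full row rank with kernel $\{\xi:\mathcal C\xi=0,\ Hx=0\}$. By Lemma 1, (2) is feasible for $(\mathcal A,\mathcal B_1,\mathcal C_H)$ with output $\mathcal J\xi$.

The inequality is strict. For large $\tau$, it therefore survives the addition of an input $w'=\sqrt\tau\,w/\gamma$ acting through $\gamma\mathcal G/\sqrt\tau$. By (14), $\mathcal C$ and $\mathcal C_H$ have the same hidden motions. Lemma 1 now shows that every hidden motion of $(\mathcal A,[\mathcal B_1\ \mathcal G],\mathcal C)$ satisfies
$$\|\mathcal J\xi\|_h<\gamma\|(v_1,w')\|_h.\tag{15}$$
By (14), adding $\sqrt\tau Hx$ to the output does not change (15). A third application of Lemma 1, with measurement $\mathcal C$, gives (12) with all $\tau_k=\tau$. Thus $\gamma^*\le\gamma_h$.

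**Theorem 2.** Under Assumptions 1 and 2 and Condition D,
$$\gamma_{\rm opt}=\gamma_1=\gamma^*=\gamma_h .$$

*Proof.* The two bounds above and Theorem 1 give $\gamma_h\le\gamma_{\rm opt}\le\gamma_1\le\gamma^*\le\gamma_h$. ∎

Without Condition D, we do not claim that $\gamma_1=\gamma_{\rm opt}$. The LMI still matches every design certified by the scaled small-gain inequality below, whatever its order.

**Proposition 1.** In (3), replace $Gg(x)$ by $G_0w$ with a free input $w\in\mathcal L_2$. Suppose that a causal estimator also produces estimates $\hat h_k$ of $H_kx$. Suppose further that, for some $\tau_k>0$ and $0<\vartheta<1$, it always satisfies
$$\|e\|^2+\sum_k\tau_k\|H_kx-\hat h_k\|^2\le\nu|\xi(0)|^2+\vartheta\Big(\gamma^2\|\bar\omega\|^2+\sum_k\tau_k\|w_k\|^2\Big).$$
Then (12) is feasible with these $\tau_k$ and $\gamma$.

*Proof.* Repeat the lower-bound argument for this linear plant, allowing $w\ne0$ up to time $T$. With $v,z$ as in Section 3.3, every hidden motion satisfies $\|z\|_h^2\le\vartheta\gamma^2\|v\|_h^2$. As noted after (13), $v$ and $z$ cannot both vanish. So $\|z\|_h<\gamma\|v\|_h$, and Lemma 1 applies. ∎

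## 4. Observer synthesis with the conventional adaptive law

We now compare $\gamma_0$ with $\gamma_1$. Large and small levels need different constructions.

### 4.1. Removing the derivative directly

Take an FAUIO that attains $\gamma$. Set $\kappa=0$ and replace $K$ by $K+L_1E_fL$. This leaves $\eta$, $\theta$ and $\hat\zeta$ unchanged, and the actuator fault estimate becomes $\theta$. The new error $\delta=f_a-\theta$ satisfies
$$\dot\delta+\delta=\tilde f_a+\dot f_a .$$
Hence $\|(\tilde\zeta,\delta)\|\le\|e\|+\|\dot f_a\|+|\delta(0)|$. Also, $e(0)$ is linear in $(\tilde\zeta(0),\delta(0),\omega(0))$. The new observer therefore attains every level above $\gamma+1$, and
$$\gamma_0\le\gamma_1+1.\tag{16}$$

### 4.2. Reducing the number of disturbance states

Inequality (16) does not bound $\gamma_0/\gamma_1$ when $\gamma_1$ is small. In that case, we change variables so that the dimension condition of Lemma 2 holds.

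Assume Condition D and $\gamma_1<\gamma<1/3$. Fix $\tau$ as in (15), and put $v=(v_1,w')$ and $c=\gamma/\sqrt{1-\gamma^2}$. Then $c<1.1\gamma$ and $c<1/\sqrt8$. Consider the subspace
$$\mathcal U=\{\xi_0=(x_0,f_0,\omega_0):\ x_0=Ax_0+E_ff_0+E\omega_0,\ \ \mathcal C\xi_0=0\}.$$
Each nonzero $\xi_0\in\mathcal U$ gives a hidden motion $e^t\xi_0$. By (15), $|\mathcal J\xi_0|^2\le\gamma^2(|f_0|^2+4|\omega_0|^2)$. Since $|f_0|\le|\mathcal J\xi_0|$, we get
$$|\mathcal J\xi_0|\le2c|\omega_0| .$$
In particular, $\omega_0$ determines $\xi_0$.

Choose an orthogonal matrix $[U\ \ S]$ such that $\operatorname{Im}U$ is the set of these $\omega_0$. Then $\mathcal U=\operatorname{Im}\Gamma$ for a matrix $\Gamma=(\Gamma_x,\Gamma_f,U)$. Write $\mathcal J\Gamma=(\Gamma_x,\Gamma_s,\Gamma_f)$. We have $\|\mathcal J\Gamma\|\le2c$, and $H\Gamma_x=0$ by (14).

Counting equations gives $\dim\mathcal U\ge a_1+q-(p-a_2)$. The number $q'$ of columns of $S$ therefore satisfies
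$$q'\le p-a_1-a_2.\tag{17}$$

In the linear model with input $v$, write $\omega=U\varpi+S\omega'$ and set
$$(x',f_s',f_a')=(x,f_s,f_a)-\mathcal J\Gamma\varpi,$$
$$a=\dot\varpi-\varpi,\qquad b=\dot\varpi+\varpi,\qquad d=\dot f_a-\tfrac12\Gamma_fb .$$
The equations defining $\mathcal U$ give
$$\begin{aligned}
\dot x'&=Ax'+E_ff_a'+ES\omega'+G_0w-\Gamma_xa,\qquad \dot f_a'=d-\tfrac12\Gamma_fa,\\
y&=Cx'+D_ff_s'+DS\omega' .
\end{aligned}\tag{18}$$
This is a model of the form (8), with $q'$ disturbance states and input
$$v'=(d,\ a,\ \omega'+\dot\omega',\ w').$$
Its measurement matrix $W[C\ \ 0\ \ DS]$ has full row rank, because $WDU=-WC\Gamma_x$. The matrices $A,E_f,C,D_f$ are unchanged, so the two models have the same observers (4).

An observer's errors for the two models are related by $e=e'+\frac12\mathcal J\Gamma(b-a)$. Define the outputs
$$z'=\big(e'-\tfrac12\mathcal J\Gamma a,\ 4\sqrt\tau H\tilde x'\big),\qquad z=\big(e,\ 4\sqrt\tau H\tilde x\big)=z'+\big(\tfrac12\mathcal J\Gamma b,\ 0\big).\tag{19}$$
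Let $v''$ be $v'$ with $a$ replaced by $b$. Up to an orthogonal map, $v$ and $v''$ differ by a shear whose off-diagonal block has norm at most $c$. The shear and its inverse have norm at most $c/2+\sqrt{1+c^2/4}<1.2$. Thus
$$|v|\le1.2|v''|,\qquad|v''|\le1.2|v|.\tag{20}$$

*Hidden motions of (18).* Given such a motion, solve $\dot\varpi-\varpi=a$. Impose $\varpi(0)=0$ for type I, and take the sinusoidal solution for type II. Reversing the change of variables gives a hidden motion of the original model, of the same type.

Since $|b|^2-|a|^2=2\frac{d}{dt}|\varpi|^2$, our choice of $\varpi$ gives $\|v''\|_h=\|v'\|_h$. By (14), (15), (19) and (20),
$$\|z'\|_h=\|\mathcal J\xi-\tfrac12\mathcal J\Gamma b\|_h<(1.2\gamma+c)\|v'\|_h\le2.3\gamma\|v'\|_h .$$
The feedthrough from $v'$ to $z'$ has norm at most $c<2.3\gamma$. Lemmas 1 and 2, together with (17), provide an observer with $\kappa=0$ whose error system for (18) is stable with gain less than $2.3\gamma$.

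*Return to the original model.* When $v=0$, the input $v'$ decays exponentially. The original error system is therefore stable too. From rest, $\int_0^T|a|^2\le\int_0^T|b|^2$ for every $T$. By (19), (20) and $|b|\le|v|$, the gain from $v$ to $z$ is at most
$$1.2\cdot2.3\gamma+c<3.86\gamma<4\gamma.\tag{21}$$

**Theorem 3.** Under Assumptions 1 and 2, $\gamma_0\le\gamma_1+1$. If Condition D also holds, then
$$\gamma_1\le\gamma_0\le4\gamma_1,$$
and $\gamma_0=\gamma_1$ whenever $q\le p-a_1-a_2$.

*Proof.* The first claim is (16). Under Condition D, Theorem 2 gives $\gamma_1=\gamma_{\rm opt}\le\gamma_0$.

If $\gamma_1\ge1/3$, then (16) gives $\gamma_0\le4\gamma_1$. Otherwise, take $\gamma\in(\gamma_1,1/3)$. By (21), the observer constructed above satisfies
$$\int_0^T\big(|e|^2+16\tau|H\tilde x|^2\big)\le\nu\big(|e(0)|^2+|\omega(0)|^2\big)+\int_0^T\big(16\gamma^2|v_1|^2+16\tau|w|^2\big).$$
Since $|w|\le|H\tilde x|$, it attains $4\gamma$ on (3). Let $\gamma$ decrease to $\gamma_1$.

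Finally, if $q\le p-a_1-a_2$, the proof of Theorem 1 also works with $\kappa=0$. Hence $\gamma_0\le\gamma^*=\gamma_1$. ∎

## 5. Evaluating the optimal levels

### 5.1. A plant that requires the fast law

**Proposition 2.** For the plant
$$\dot x=f_a/\sqrt8,\qquad y=\tfrac{\sqrt2}{3}x-\omega,$$
we have $\gamma_1=\sqrt6$, and $\gamma_\kappa>\sqrt6$ for every real $\kappa\ne1$.

*Proof.* Hidden motions satisfy $x=3\omega/\sqrt2$ and $f_a=6\dot\omega$. Direct expansion gives
$$6|v_1|^2-|\mathcal J\xi|^2=\tfrac32(\omega-2\dot\omega+12\ddot\omega)^2+9\tfrac{d}{dt}(\omega-2\dot\omega)^2 .$$
So $\gamma_h\le\sqrt6$. Equality holds for the solution of $12\ddot\omega-2\dot\omega+\omega=0$ with $\omega(0)=2$ and $\dot\omega(0)=1$, whose exponents have real part $1/12$. By Theorem 2, $\gamma_1=\sqrt6$.

Continue this motion for $t>0$ with $f_a=6$ and $\omega=2e^{-t}$. Let an observer (4) attain $\gamma$, and start it from zero at time $-T$. It sees $y=0$ until time $0$, so its state stays zero until then. Letting $T\to\infty$ in (6) gives
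$$\int_0^\infty|e|^2\le(\gamma^2-6)\|v_1\|_h^2 .$$

Suppose that $\gamma_\kappa=\sqrt6$. Along a sequence of observers, we then have $\hat f_a\to6$ and $\tilde y\to-2e^{-t}$ in $\mathcal L_2(0,1)$. But $\hat f_a$ is a scalar multiple of $\kappa\tilde y+\int_0^t\tilde y$, which converges to the nonzero function
$$-2\big(1+(\kappa-1)e^{-t}\big).$$
This function must be constant, so $\kappa=1$. ∎

### 5.2. The cost of fixing the feedthrough

Consider the fault-free plant $\dot x=\alpha x$, $y=x+\omega$, with $\alpha>0$. Its hidden motions are the multiples of $x=-\omega=e^{\alpha t}$. Hence $\gamma_1=1/(1+\alpha)$.

The pseudo-inverse rule of [1] gives $L_1=F=1/2$, and so
$$\dot{\tilde x}=(\alpha/2-K)\tilde x-K\omega-\dot\omega/2 .$$
Stability requires $K>\alpha/2$. The gain from $\omega$ to $\tilde x$ at zero frequency is then $K/(K-\alpha/2)>1$. Fixing $F$ in this way therefore costs a factor of at least $1+\alpha$, which is unbounded.

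### 5.3. The flexible joint robot

The disturbance-affected example of [1] is
$$\begin{aligned}
\dot x_1&=x_2,&\dot x_2&=-48.6x_1-1.25x_2+48.6x_3+21.6(u+f_a),\\
\dot x_3&=x_4,&\dot x_4&=19.5(x_1-x_3)-3.33\sin x_3+\omega_1,
\end{aligned}$$
$$y=(x_1+f_s+0.1\omega_2,\ \ x_2-0.02\omega_2,\ \ x_3+x_4).$$
Assumption 2 holds with $Hx=x_3$. Condition D holds because $y\equiv0$ forces $\dot x_3=-x_3$.

Along a hidden motion with $w=0$, we have $x_3=x_4=0$. Writing $\varphi=x_1$, the other variables are
$$x_2=\dot\varphi,\quad\omega_1=-19.5\varphi,\quad\omega_2=50\dot\varphi,\quad f_s=-\varphi-5\dot\varphi,\quad f_a=\tfrac94\varphi+\frac{1.25\dot\varphi+\ddot\varphi}{21.6}.$$
For constant $\varphi$, the square of the quotient in (13) is
$$\mu_0=\frac{2+81/16}{19.5^2}=\frac{113}{78^2}.$$
For any type I motion, expanding the squares and integrating the cross terms gives
$$\begin{aligned}
\|\mathcal J\xi\|_h^2&\le\tfrac{113}{16}\|\varphi\|_h^2+26\|\dot\varphi\|_h^2+\|\ddot\varphi\|_h^2+6\varphi(0)^2+\dot\varphi(0)^2,\\
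\mu_0\|v_1\|_h^2&\ge\tfrac{113}{16}\|\varphi\|_h^2+46\|\dot\varphi\|_h^2+46\|\ddot\varphi\|_h^2+7\varphi(0)^2+46\dot\varphi(0)^2 .
\end{aligned}$$
For type II, the same bounds hold without the boundary terms. Theorem 2 therefore gives
$$\gamma_{\rm opt}=\gamma_1=\frac{\sqrt{113}}{78}\approx0.1363 .$$

The level $0.0324$ reported in [1] lies below this value, so no causal estimator achieves it under the stated criterion. The reason is that a constant disturbance on the link cannot be distinguished from a suitable pair of constant actuator and sensor faults. On the other hand, FAUIOs obtained from (11)–(12) come arbitrarily close to $0.1363$. The levels listed in [1] for two earlier designs are $1.736$ and $1.76$.

## 6. Conclusion

For linear plants and for Lipschitz plants satisfying Condition D, the FAUIO has the smallest possible infimal attenuation level, provided that its feedthrough is optimised. A single LMI problem computes this level. On these plants, the derivative in the adaptive law can be necessary for exact optimality, but it never improves the level by more than a factor of four. Fixing the feedthrough in advance can cost an arbitrarily large factor.

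These results concern infima, and the gains may grow as the optimum is approached. We do not claim that the constant four is sharp. Its best value, and the comparison with all causal estimators when Condition D fails, are not settled here.
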